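# A Short Proof of the $O(n^6)$ Bound for Quadratic Optimization over an Ellipsoid with One Further Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaue, Nakatsukasa, Takeda and Iwata gave an $O(n^6)$ algorithm for minimizing a quadratic function of $n$ variables under two quadratic constraints, one of which is strictly convex. We give a short proof of this bound in their model of computation, in which real arithmetic, comparisons and eigenvalue computations are exact. One resultant yields a list of $O(n^2)$ values that contains an optimal multiplier. Given that multiplier, a global solution is found among the stationary points of a single quadratic on a sphere. The proof needs no constraint qualification or genericity assumption, and the output solves the given instance rather than a perturbed one.

**Key words.** quadratically constrained quadratic programming, Celis–Dennis–Tapia problem, resultant, Fritz John conditions

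**AMS subject classifications.** 90C20, 90C26, 68W30

## 1. Introduction

The subject of this paper is the problem 2QCQP:

$$
\begin{aligned}
&\underset{x\in\mathbb R^n}{\text{minimize}} && f(x)=x^\top Q_0x+2q_0^\top x+\gamma_0\\
&\text{subject to} && g_i(x)=x^\top Q_ix+2q_i^\top x+\gamma_i\le 0\quad(i=1,2).
\end{aligned}
\tag{1.1}
$$

The matrices $Q_i$ are real and symmetric, and $Q_1$ is positive definite. When $Q_2$ is positive semidefinite, (1.1) is the Celis–Dennis–Tapia (CDT) problem [5]. Even in that case the Hessian of the Lagrangian can have a negative eigenvalue at a global solution [14], so Lagrangian duality does not solve the problem.

One route to polynomial solvability passes through real algebraic geometry. Barvinok [1] gave a polynomial-time feasibility test for a fixed number of homogeneous quadratic equations. Grigoriev and Pasechnik [9] showed how to sample the solution sets of such systems, homogeneous or not, and announced an extension to optimization. Using Barvinok's test as a subroutine, Bienstock [3] obtained $\epsilon$-feasible, $\epsilon$-optimal solutions in time polynomial in the bit size and $\log\epsilon^{-1}$. These results allow any fixed number of constraints, but they rest on substantial machinery and do not give the exponent six.

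A second route enumerates Lagrange multipliers. Consolini and Locatelli [6] followed it for two strictly convex constraints under further conditions, obtaining a polynomial bound of large degree in the real-number model. Sakaue, Nakatsukasa, Takeda and Iwata [12], building on [10], obtained the bound $O(n^6)$ through a two-parameter eigenvalue problem. Their main argument assumes the linear independence constraint qualification and perturbs the data when a matrix pencil is singular. The journal version [13] accordingly guarantees a global solution for almost all instances, and for slightly perturbed instances otherwise.

We prove their theorem for all instances. As in [12, 13], arithmetic and comparisons of real numbers are exact and have unit cost, and the eigenvalues of a matrix of order $d$ are available exactly at cost $O(d^3)$. We use eigenvalues only to obtain the real roots of a nonzero polynomial of degree $d$ from its companion matrix. This includes taking square roots.

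**THEOREM 1.1.** *Suppose that $Q_1$ is positive definite. In the model just described, Algorithm 5.1 takes $O(n^6)$ operations and either returns a global solution of (1.1) or correctly reports that (1.1) is infeasible.*

The main simplification is that we compute only one multiplier by elimination, normalized to lie in $[0,1]$. We join the given problem to an explicit instance whose constraint is $-1\le0$. At that instance the relevant resultant is visibly nonzero. Along the way the constraint is only relaxed, so minimizers exist, and compactness returns us to the given problem.

Several ingredients come from earlier work. Our polynomial $F$ is the secular function of Forsythe and Golub [7] with denominators cleared. Lemma 2.1 is an adjugate form of the determinantal identity in [12, Lemma 2.1], and the intermediate value argument in Lemma 4.2 adapts [12, Appendix C]. Fritz John conditions also appear in [12, Appendix B]. Taking the lowest nonzero coefficient of a perturbed resultant is the device of Canny [4], and deformation to an explicit system is standard in real algebraic geometry [2, 9]. Our contribution is the choice of deformation and the short argument it permits. Beyond linear algebra, we use without proof only the Fritz John theorem and textbook facts on resultants and interpolation, all stated below.

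Section 2 turns the optimality conditions into two polynomial equations. Section 3 finds the multiplier, and Section 4 recovers a solution from it. Section 5 assembles the algorithm and counts operations.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $S$ for the unit sphere in $\mathbb R^N$. The adjugate of $H$ is $\operatorname{adj}H$, so that $(\operatorname{adj}H)H=(\det H)I$. A *quadratic* is a real polynomial of degree at most two.

## 2. Finding equations for the multipliers

### 2.1. Reduction to the sphere

Factor $Q_1=LL^\top$, and put $c=-Q_1^{-1}q_1$ and $\rho=q_1^\top Q_1^{-1}q_1-\gamma_1$. Then $g_1(x)=\|L^\top(x-c)\|^2-\rho$, so (1.1) is infeasible if $\rho<0$. If $\rho\ge0$, let $N=n+1$. The affine map

$$
(y,s)\in\mathbb R^n\times\mathbb R\ \longmapsto\ c+\sqrt\rho\,L^{-\top}y
\tag{2.1}
$$

sends $S$ onto $\{x: g_1(x)\le0\}$. Compose $f$ and $g_2$ with this map, call the results $f$ and $g$, and rename the variable $x$. After $O(n^3)$ operations, the problem has become

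$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\ \ x\in S.
\tag{2.2}
$$

From now on $f$ and $g$ may be arbitrary quadratics on $\mathbb R^N$.

### 2.2. The Fritz John conditions

Let $h(x)=x^\top Bx+2b^\top x+\beta$ with $B$ symmetric. We call $x\in S$ a *stationary point* of $h$, with *multiplier* $\mu\in\mathbb R$, if

$$
(B+\mu I)x=-b.
\tag{2.3}
$$

Every minimizer of $h$ on $S$ is stationary.

The Fritz John theorem [11] requires no constraint qualification. At a minimizer $x$ of (2.2), it provides $\alpha_0,\alpha_1\ge0$ and $\mu\in\mathbb R$, not all zero, such that

$$
\alpha_0\nabla f(x)+\alpha_1\nabla g(x)+2\mu x=0,\qquad \alpha_1g(x)=0.
$$

Since $x\ne0$, we have $\alpha_0+\alpha_1>0$. Dividing by this sum gives a number $\theta\in[0,1]$ such that

$$
x\text{ is a stationary point of }(1-\theta)f+\theta g,\qquad \theta g(x)=0.
\tag{2.4}
$$

### 2.3. Formulation as a pair of polynomial equations

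Given $h$ as above and a quadratic $g(x)=x^\top Qx+2q^\top x+\gamma$, define the following polynomials in $\mu$:

$$
\begin{aligned}
\Delta&=\det(B+\mu I), & u&=-\operatorname{adj}(B+\mu I)\,b,\\
F&=\Delta^2-u^\top u, & G&=u^\top Qu+2\Delta\,q^\top u+\gamma\Delta^2.
\end{aligned}
\tag{2.5}
$$

The polynomial $\Delta$ is monic of degree $N$, and the entries of $u$ have degree less than $N$. Hence $F$ is monic of degree $2N$, and $\deg G\le2N$.

The coefficients of $F$ and $G$ can be computed in $O(N^4)$ operations. Indeed, at least $N+1$ of the values $\mu=0,1,\dots,2N$ make $B+\mu I$ nonsingular. At those values, Gaussian elimination gives $\Delta$ and $u=-\Delta\,(B+\mu I)^{-1}b$. We interpolate $\Delta$ and $u$ and then expand (2.5).

**LEMMA 2.1.** *If $x$ is a stationary point of $h$ with multiplier $\mu$, then $F(\mu)=0$ and $G(\mu)=\Delta(\mu)^2g(x)$.*

*Proof.* Multiplying (2.3) by $\operatorname{adj}(B+\mu I)$ gives $u(\mu)=\Delta(\mu)x$, whether or not $B+\mu I$ is singular. Substitute this into (2.5) and use $\|x\|=1$. ∎

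Let $\mu_1,\dots,\mu_{2N}$ be the complex roots of $F$, with multiplicity. The *resultant* of $F$ and $G$ is

$$
\operatorname{Res}(F,G)=\prod_{j=1}^{2N}G(\mu_j).
$$

It vanishes exactly when $F$ and $G$ have a common root. We need two standard facts [8, Chapter 6]. First, the resultant equals the Sylvester determinant of order $4N$, each entry of which is zero or a coefficient of $F$ or $G$. Second, the Euclidean algorithm computes it from these coefficients in $O(N^2)$ operations.

## 3. Deforming the problem to obtain a nonzero resultant

For parameters $\theta$ and $\epsilon$, put

$$
f_\epsilon=(1-\epsilon)f+\epsilon\sum_{j=1}^N\bigl(jx_j^2+2x_j\bigr),\qquad
g_\epsilon=(1-\epsilon)g-\epsilon,\qquad
h_{\theta,\epsilon}=(1-\theta)f_\epsilon+\theta g_\epsilon .
$$

Form $F$ and $G$ from the pair $(h_{\theta,\epsilon},g_\epsilon)$ by (2.5), and let

$$
R(\theta,\epsilon)=\operatorname{Res}(F,G).
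$$

The coefficients of $h_{\theta,\epsilon}$ and $g_\epsilon$ have degree at most one in each of $\theta$ and $\epsilon$. Those of $F$ and $G$ therefore have degree at most $2N+1$ in each. By the Sylvester formula, $R$ is a polynomial of degree at most $D:=4N(2N+1)$ in each of $\theta$ and $\epsilon$.

**LEMMA 3.1.** *The polynomial $R$ is not identically zero.*

*Proof.* At $(\theta,\epsilon)=(0,1)$ we have $B=\operatorname{diag}(1,\dots,N)$, $b=(1,\dots,1)^\top$ and $g_\epsilon=-1$. Thus

$$
\Delta=\prod_i(\mu+i),\qquad u_j=-\prod_{i\ne j}(\mu+i),\qquad G=-\Delta^2.
$$

The roots of $G$ are $-1,\dots,-N$, and $F(-j)=-\prod_{i\ne j}(i-j)^2\ne0$ for each $j$. Hence $R(0,1)\neq0$. ∎

Let $\epsilon^\ell$ be the highest power of $\epsilon$ that divides $R$, and define

$$
R(\theta,\epsilon)=\epsilon^\ell\widetilde R(\theta,\epsilon),\qquad r(\theta)=\theta\,\widetilde R(\theta,0).
\tag{3.1}
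$$

Then $r$ is a nonzero polynomial of degree at most $D+1$.

**LEMMA 3.2.** *If (2.2) is feasible, then $r$ has a root $\theta^*\in[0,1]$ such that some global solution of (2.2) is a stationary point of $(1-\theta^*)f+\theta^*g$.*

*Proof.* Let $0<\epsilon<1$. Every feasible point of (2.2) satisfies $g_\epsilon\le0$. Hence the compact set $\{x\in S:g_\epsilon(x)\le0\}$ is nonempty, and $f_\epsilon$ has a minimizer $x_\epsilon$ on it. By (2.4), there is $\theta_\epsilon\in[0,1]$ such that $x_\epsilon$ is a stationary point of $h_{\theta_\epsilon,\epsilon}$ and $\theta_\epsilon g_\epsilon(x_\epsilon)=0$.

If $\theta_\epsilon\ne0$, then $g_\epsilon(x_\epsilon)=0$. By Lemma 2.1, the multiplier of $x_\epsilon$ is then a common root of $F$ and $G$, so $R(\theta_\epsilon,\epsilon)=0$. Since $\epsilon\ne0$, we have in either case

$$
\theta_\epsilon\widetilde R(\theta_\epsilon,\epsilon)=0.
\tag{3.2}
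$$

Choose a sequence $\epsilon\to0$ along which $(x_\epsilon,\theta_\epsilon)$ converges to some $(x^*,\theta^*)\in S\times[0,1]$. Then (3.2) gives $r(\theta^*)=0$. In (2.3) the multiplier equals $-x^\top(Bx+b)$, so the multipliers converge as well, and $x^*$ is a stationary point of $h_{\theta^*,0}=(1-\theta^*)f+\theta^*g$.

Finally, for every feasible point $x$ of (2.2), we have $g_\epsilon(x_\epsilon)\le0$ and $f_\epsilon(x_\epsilon)\le f_\epsilon(x)$. In the limit, $g(x^*)\le0$ and $f(x^*)\le f(x)$. Thus $x^*$ is a global solution. ∎

**REMARK 3.3.** The parameter $\epsilon$ serves only to define $r$. No small numerical value is chosen for it, and the points $x_\epsilon$ are never computed. The division by $\epsilon^\ell$ cannot be omitted: at $\epsilon=0$, the slack coordinate in (2.1) makes $\mu^2$ a common factor of $F$ and $G$, so $R(\theta,0)$ vanishes identically.

## 4. Recovering a solution from the multiplier

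It remains to search the stationary points of one quadratic $h$. Let $S_\mu$ denote the set of those with multiplier $\mu$. The following lemma holds in every dimension $N$.

**LEMMA 4.1.** *At most $2N$ of the sets $S_\mu$ are nonempty, and $h$ is constant on each. Each of them either has at most two points or is a sphere*

$$
S_\mu=\{z+Vw:\ w\in\mathbb R^k,\ \|w\|=1\},\qquad k=\dim\ker(B+\mu I)\ge2.
\tag{4.1}
$$

*All these sets, and a minimizer of $h$ on $S$, can be computed in $O(N^4)$ operations.*

*Proof.* By Lemma 2.1, we need only consider the real roots $\mu$ of $F$. Suppose that (2.3) is solvable for such a root, and let $z$ be its solution orthogonal to $K=\ker(B+\mu I)$. Then

$$
S_\mu=\{z+v:\ v\in K,\ \|v\|^2=1-\|z\|^2\}.
$$

This set has at most two points unless $\dim K\ge2$ and $\|z\|<1$. In that case (4.1) holds, where the columns of $V$ are an orthonormal basis of $K$ multiplied by $\sqrt{1-\|z\|^2}$. The linear algebra costs $O(N^3)$ for each root.

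The gradient of $h(x)+\mu\|x\|^2$ vanishes on the affine space $z+K$. This function is therefore constant there, and so $h$ is constant on $S_\mu$. Comparing one point from each nonempty $S_\mu$ gives a minimizer of $h$ on $S$. ∎

**LEMMA 4.2.** *Let $\theta\in[0,1]$ and $h=(1-\theta)f+\theta g$. In $O(N^4)$ operations, one can minimize $f$ over the stationary points of $h$ that satisfy $g\le0$, or find that there are none.*

*Proof.* We solve the problem on each set $S_\mu$ and keep the best result. Finite sets are checked directly. For a sphere (4.1), substitute $x=z+Vw$ and regard $f$ and $g$ as quadratics on the unit sphere of $\mathbb R^k$. On this sphere $h$ has a constant value $\eta$.

By Lemma 4.1 in dimension $k$, compute a minimizer $a$ of $f$ and a minimizer $a'$ of $g$ on the sphere. If $g(a)\le0$, take $a$. If $g(a')>0$, the sphere has no feasible point.

Otherwise $g(a')\le0<g(a)$. Then $g$ is not constant on the sphere, so $\theta<1$. Every feasible $w$ satisfies

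$$
(1-\theta)f(w)=\eta-\theta g(w)\ge\eta,
$$

with equality when $g(w)=0$. Thus any zero of $g$ on the sphere is optimal there. To find one, use $k\ge2$ to choose a unit vector $e\perp a$ with $a'\in\operatorname{span}\{a,e\}$. The curve

$$
w(t)=\frac{(t^2-1)a+2te}{t^2+1}\qquad(t\in\mathbb R)
$$

covers the unit circle of this plane except for $a$. The quartic $(t^2+1)^2g(w(t))$ has leading coefficient $g(a)>0$ and is nonpositive where $w(t)=a'$. It therefore has a real root $t$, and we take $w(t)$.

Each sphere costs $O(N^3+k^4)$ operations. The numbers $k$ are dimensions of distinct eigenspaces of $B$, so their sum is at most $N$. The total is $O(N^4)$. ∎

## 5. Summary of the algorithm

### 5.1. Outline of the algorithm

**Algorithm 5.1.** Solving 2QCQP with $Q_1$ positive definite.

1. If $\rho<0$, report infeasibility and stop. Otherwise form (2.2).
2. Compute $R(\theta,\epsilon)$ and read off $r(\theta)$ from (3.1).
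3. Compute the roots of $r$ in $[0,1]$.
4. Apply Lemma 4.2 to each of these roots.
5. If Step 4 finds no point, report infeasibility. Otherwise take a point found with the least value of $f$, and return its image under (2.1).

Every point found in Step 4 is feasible for (2.2). Conversely, if (2.2) is feasible, then Step 4 treats the root $\theta^*$ of Lemma 3.2 and finds a feasible point whose value is at most $f(x^*)$. Hence the algorithm is correct.

### 5.2. Complexity analysis

Univariate interpolation at $m$ points costs $O(m^2)$ operations [8, Chapter 5]. Interpolating along rows and then columns, we recover a bivariate polynomial of degree less than $m$ in each variable from an $m\times m$ grid in $O(m^3)$ operations. Recall that $N=n+1$ and $D=O(N^2)$.

- **Step 2, computing $F$ and $G$.** At each point $(\theta,\epsilon)$ of a $(2N+2)\times(2N+2)$ grid, compute $F$ and $G$ as in Section 2.3. This costs $O(N^2\cdot N^4)$. Interpolating their $O(N)$ coefficients as polynomials in $(\theta,\epsilon)$ costs a further $O(N^4)$.
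- **Step 2, computing $R$.** Substitute each of $D+1$ values of $\epsilon$ into $F$ and $G$, at cost $O(N^3)$ per value. For each of these, substitute $D+1$ values of $\theta$ and compute the resultant, at cost $O(N^2)$ per pair. Then interpolate $R$. The total is $O(DN^3+D^2N^2+D^3)=O(N^6)$.
- **Step 3.** Since $\deg r\le D+1$, its roots cost $O(D^3)=O(N^6)$.
- **Step 4.** There are at most $D+1$ applications of Lemma 4.2, costing $O(DN^4)=O(N^6)$ in all.

Steps 1 and 5 cost $O(N^4)$ or less. This completes the proof of Theorem 1.1. ∎

## 6. Conclusion and discussion

For 2QCQP with $Q_1$ positive definite, the $O(n^6)$ bound follows from one resultant, one compactness argument and the description of the stationary points of a quadratic on a sphere.

This replaces several separate parts of the proof in [12]. The sphere and the interval $0\le\theta\le1$ cover all patterns of active constraints, including solutions at which the KKT conditions fail. The evaluation $R(0,1)\ne0$ takes the place of the Bézout matrices, the removal of their null space and the perturbation of singular pencils. Feasibility is decided by the same computation, so no semidefinite program is needed.

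Theorem 1.1 counts operations in exact arithmetic with exact eigenvalues. We make no claim about bit complexity or numerical stability. Algorithm 5.1 relies on interpolation and exact zero tests, and it is not proposed as a floating-point substitute for the method of [12, 13].

## References

[1] A. I. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993), pp. 1–13.

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

[4] J. Canny, *Generalised characteristic polynomials*, J. Symbolic Comput., 9 (1990), pp. 241–250.

[5] M. R. Celis, J. E. Dennis, and R. A. Tapia, *A trust region strategy for nonlinear equality constrained optimization*, in Numerical Optimization, SIAM, Philadelphia, 1985, pp. 71–82.

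[6] L. Consolini and M. Locatelli, *On the complexity of quadratic programming with two quadratic constraints*, Math. Program., 164 (2017), pp. 91–128.

[7] G. E. Forsythe and G. H. Golub, *On the stationary values of a second-degree polynomial on the unit sphere*, J. Soc. Indust. Appl. Math., 13 (1965), pp. 1050–1068.

[8] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.

[9] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

[10] S. Iwata, Y. Nakatsukasa, and A. Takeda, *Computing the signed distance between overlapping ellipsoids*, METR 2014-20, University of Tokyo, 2014.

[11] O. L. Mangasarian and S. Fromovitz, *The Fritz John necessary optimality conditions in the presence of equality and inequality constraints*, J. Math. Anal. Appl., 17 (1967), pp. 37–47.

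[12] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata, *A polynomial-time algorithm for nonconvex quadratic optimization with two quadratic constraints*, METR 2015-03, University of Tokyo, 2015.

[13] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata, *Solving generalized CDT problems via two-parameter eigenvalues*, SIAM J. Optim., 26 (2016), pp. 1669–1694.

[14] Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming, 47 (1990), pp. 53–63.
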